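\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tb}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Spectral-graph Based Classification on Arbitrary Graphs: the Exact Error-and-Risk Region of the Normalized Radial Basis Function Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized radial basis function network (nRBFN) can be analyzed through its similarity graph. Hu, Pan and Wu proved that if no edge joins two classes, then the fit is perfect and, for evenly sized classes and basis, the spectral risk $\gamma$ lies between the number of classes $K$ and the basis size $r$. Their analysis tolerates only tiny noise, and they left ordinary noise as an open problem. In this paper we treat all graphs. If a fraction $\eta<1$ of the normalized edge weight joins different classes and $\lambda>0$ is the regularization weight, then for evenly sized classes
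\[
\frac{K(1-\eta)^2}{1+\lambda r}\leq\gamma\leq\frac{r}{(1-\eta)^2}+\frac{\eta}{(1-\eta)\lambda},
\]
with no assumption on rank or conditioning. Our main theorem determines the closure of the set of all attainable pairs of fitting error and weighted spectral risk, for every $K\geq2$, every positive noise level and every positive value of $\lambda r$. Gaussian networks already fill this region. As a consequence, when $\eta$ and $\lambda r$ tend to zero, the bound $\gamma\leq(1+o(1))r$ holds in the worst case if and only if $\eta=o(\lambda r)$, and we compute the transition curve. For the un-regularized network we give a perturbation bound with optimal constants that does not depend on class imbalance. For a full or random basis, we show that $r$ can be replaced by a covering number of the data.
\end{abstract}

\tb{Keywords:} classification, spectral graph, radial basis function network, spectral risk, regularization, worst-case analysis.

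\section{Introduction}

A graph whose components are the classes is the simplest model of well-separated data. Spectral methods are commonly understood in this ideal case first, and real data is then treated as a perturbation of it \cite{vL}. The second step is informative only when the noise is small relative to a spectral quantity of the ideal graph.

Hu, Pan and Wu \cite{HPW} applied this scheme to a supervised classifier, the normalized radial basis function network (nRBFN) \cite{MD}. They introduced a fitting error $\epsilon\geq1$, and a spectral risk $\gamma\geq1$ that is large when the fit relies on small singular values. Their main theorem states that an ideal graph gives $\epsilon=1$ and $\gamma\leq r$, together with a lower bound that equals $K$ when the classes and the basis are even. They also bound both quantities when the noise is below the smallest singular value of the ideal matrix.

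However, this singular value can be arbitrarily small, for instance when two basis vectors are close. Their bounds also concern the un-regularized network, whereas the regularized one is used in practice. The extension to noise of ordinary size is posed as future work in \cite[Section 9]{HPW}, and we know of no later work that carries it out.

\subsection{Our Work}

We measure the noise by the \emph{leakage}, the fraction of the normalized edge weight that joins different classes. It is zero exactly for ideal graphs, and it involves no singular value. We ask which pairs of error and risk can occur at a given leakage.

The constraints come from comparing the trained network with the one in which each basis vector votes for its own label. The harder part is to show that there is no other constraint, although the features must be nonnegative, sum to one, and come from a kernel. For this we add $2K$ weakly connected basis vectors to a large network, and a small number of ambiguous samples. Together they simulate $K$ freely chosen features of either sign, which lets us prescribe the residual of the trained network.

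Our results are the following.
\begin{enumerate}
\item We determine the exact error-and-risk region of nRBFN in terms of $K$, the leakage and $\lambda r$ (Theorem~\ref{th:main}). It gives the regularization needed to keep the ideal risk bound, with exact constants for each $K$ (Corollary~\ref{co:transition}).
\item We extend both sides of $K\leq\gamma\leq r$ to arbitrary graphs (Theorems~\ref{th:upper} and~\ref{th:lower}). We treat linear regression for classification (LRC) in the same way (Theorem~\ref{th:lrc}).
\item We give the optimal form of the perturbation theorem of \cite{HPW} (Theorem~\ref{th:pert}), and we show that the size of a full or random basis can be removed from the upper bound (Proposition~\ref{pr:cover}).
\end{enumerate}

Section~\ref{sec:review} recalls the model and the known bounds. Section~\ref{sec:analysis} contains the error and risk analysis, and Section~\ref{sec:basis} studies the basis size. Sections~\ref{sec:related} and~\ref{sec:future} discuss related and future work. The construction is carried out in Appendix~\ref{app}.

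\tb{Notations}. $F\in\mathbb{R}^{K\times n}$: indicator matrix of the labels of $n$ samples, $K\geq2$. $C\in\mathbb{R}^{K\times r}$: indicator matrix of the labels of $r$ basis vectors. $n_k$, $r_k$: numbers of samples and of basis vectors in class $k$; the classes (the basis) are \emph{even} if all $n_k$ (all $r_k$) are equal. $\|\cdot\|$, $\ip{\cdot}{\cdot}$: Frobenius or Euclidean norm and inner product. $\|\cdot\|_2$, $\|\cdot\|_*$: spectral and nuclear norms. $\mb{1}$: all-ones vector. $e_k$: unit coordinate vector. Finally,
\[
\kappa\doteq1-1/K,\qquad Q_0\doteq\mb{1}\mb{1}^T/K\in\mathbb{R}^{K\times K},\qquad Q_1\doteq I-Q_0 .
\]

\section{nRBFN and Its Spectral Risk: a Review}\label{sec:review}

Let $A_1,\dots,A_n$ be the samples, and let the basis $G_1,\dots,G_r$ be chosen among them. A nonnegative kernel gives the weights $W_{ij}=\phi(G_i,A_j)$ of a bipartite graph. We call the network \emph{Gaussian} if $\phi(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$ for some $\sigma>0$. Dividing each column of $W$ by its sum, assumed positive, gives a column-stochastic matrix $P\in\mathbb{R}^{r\times n}$, written $\tilde W$ in \cite{HPW}. The weight matrix $X$ of nRBFN solves
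\begin{equation}\label{eq:prob}
\min_X\ \|F-XP\|^2+\lambda'\|X\|^2,\qquad\lambda'=\lambda\|P\|^2,\quad\lambda\geq0 .
\end{equation}
For $\lambda=0$ we take $X=FP^\dag$, where $P^\dag$ is the pseudo-inverse. With $Y\doteq XP$ and $R\doteq F-Y$, the normal equation is
\begin{equation}\label{eq:normal}
RP^T=\lambda'X .
\end{equation}
Since $\mb{1}^TFP^T=(P\mb{1})^T\neq0$, we have $Y\neq0$. The \emph{fitting error} and the \emph{spectral risk} of \cite{HPW} are
\[
\epsilon\doteq1+\frac{\|R\|^2}{\|Y\|^2},\qquad\gamma\doteq\frac{\|X\|^2\|P\|^2}{\|Y\|^2}.
\]

The graph is \emph{ideal} if $P_{ij}=0$ whenever $G_i$ and $A_j$ have different labels, or equivalently $CP=F$. For $\lambda=0$ and an ideal $P$ of rank $r$, Theorem 10 of \cite{HPW} gives
\begin{equation}\label{eq:old1}
\epsilon=1,\qquad\frac rn\sum_k\frac{n_k}{r_k}\leq\gamma\leq r .
\end{equation}
Now let $P=P_0+\Delta$, where $P_0$ is ideal, has rank $r$, and has spectral risk $\gamma_0$. Put
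\begin{equation}\label{eq:xi}
\xi\doteq\|P_0^\dag\|_2\|\Delta\|_2,\qquad\delta\doteq\|\Delta\|/\|P_0\|,
\end{equation}
and let $n_\rho^2$ and $r_\rho^2$ be the ratios of the largest to the smallest $n_k$ and $r_k$. Theorem 12 of \cite{HPW} states that for $\lambda=0$ and $\xi<1/n_\rho$,
\begin{equation}\label{eq:old2}
\epsilon\leq1+\frac{n_\rho^2\xi^2}{(1-n_\rho\xi)^2},\qquad
\gamma\leq\gamma_0(1+\delta)^2\Big(\frac{1+r_\rho\xi}{1-n_\rho\xi}\Big)^2 .
\end{equation}

\section{Error and Risk Analysis}\label{sec:analysis}

We first define the quantities that replace the ideal graph condition. Next we find the exact region, derive explicit bounds for nRBFN and LRC, and finally read off the effect of regularization.

\subsection{Definitions of Leakage and Effective Basis Size}

\begin{definition}\tb{(leakage)}
The leakage of the graph is $1-\ip{F}{CP}/n$, that is, the sum of the between-class entries of $P$ divided by the sum of all entries.
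\end{definition}

\begin{definition}\tb{(effective basis size)}
The effective basis size is $r_e\doteq r\|P\|^2/n$.
\end{definition}

The columns of $P$ and of $CP$ are probability vectors, and $\|C\|^2=r$. Hence
\begin{equation}\label{eq:C}
1\leq r_e\leq r,\qquad\|CP\|^2\leq n=\|F\|^2,\qquad\lambda'\|C\|^2=\lambda r_e\,n .
\end{equation}

The region will be convex in the following coordinates.

\begin{definition}\tb{(objective and penalty)}
The normalized objective and the normalized penalty are
\[
J\doteq\frac{\|R\|^2+\lambda'\|X\|^2}{\|F\|^2},\qquad c\doteq\frac{\lambda'\|X\|^2}{\|F\|^2}.
\]
\end{definition}

By \eqref{eq:normal}, $\ip{R}{Y}=c\|F\|^2$. It follows that
\begin{equation}\label{eq:id}
\ip{R}{F}=J\|F\|^2,\qquad\|R\|^2=(J-c)\|F\|^2,\qquad\|Y\|^2=(1-J-c)\|F\|^2,
\end{equation}
and therefore
\begin{equation}\label{eq:coord}
\epsilon=\frac{1-2c}{1-J-c},\qquad\lambda\gamma=\frac{c}{1-J-c}.
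\end{equation}
This map is invertible, because $\epsilon+2\lambda\gamma=1/(1-J-c)$. Thus $(J,c)$ and $(\epsilon,\lambda\gamma)$ carry the same information.

\subsection{The Error-and-Risk Region of nRBFN}

For $0\leq b\leq1$ and $\tau\geq0$, let $\cD(b,\tau)$ be the set of $(J,c)\in\mathbb{R}^2$ such that
\begin{equation}\label{eq:D}
0\leq c\leq J-J^2,\qquad bJ\leq\sqrt{(1-b^2)(J-J^2-c)}+\sqrt{\tau c}.
\end{equation}
It is compact. It is convex, since both square roots are concave functions of $(J,c)$. The next lemma holds for any ridge regression.

\begin{lemma}\label{le:ridge}
Let $F\neq0$ and $P$ be arbitrary real matrices, let $\lambda'\geq0$, and let $X$ satisfy \eqref{eq:normal}. Suppose that for some $b\in[0,1]$, $\tau\geq0$ and some matrix $D$,
\[
\|DP\|\leq\|F\|,\qquad\ip{F}{DP}\geq b\|F\|^2,\qquad\lambda'\|D\|^2\leq\tau\|F\|^2 .
\]
Then $(J,c)\in\cD(b,\tau)$.
\end{lemma}

\begin{proof}
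Scale $F$, $X$ and $D$ so that $\|F\|=1$. The identities \eqref{eq:id} use only \eqref{eq:normal}. They show that $R'=R-JF$ is orthogonal to $F$ and that $\|R'\|^2=J-J^2-c$. This gives the first condition in \eqref{eq:D}. Let $b'=\ip{F}{DP}$ and $Z'=DP-b'F$. Then $Z'$ is orthogonal to $F$, and $\|Z'\|^2\leq1-b'^2\leq1-b^2$. By \eqref{eq:normal},
\[
b'J+\ip{R'}{Z'}=\ip{R}{DP}=\lambda'\ip{X}{D}\leq\sqrt{\tau c}.
\]
The second condition follows from $bJ\leq b'J$ and the Cauchy--Schwarz inequality.
\end{proof}

For $0\leq\eta\leq\kappa$ and $\tau\geq0$, define the weighted Minkowski sum
\begin{equation}\label{eq:Omega}
\Omega_K(\eta,\tau)\doteq\frac1K\,\cD(1,\tau)+\kappa\,\cD\Big(1-\frac\eta\kappa,\ \tau\Big).
\end{equation}
The value $\eta=\kappa$ is the leakage of random guessing. Here is our main result.

\begin{theorem}\label{th:main}
Let $K\geq2$, $0\leq\eta\leq\kappa$ and $\tau\geq0$.
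\begin{enumerate}
\item Every nRBFN with $K$ classes, leakage at most $\eta$, and $\lambda r_e\leq\tau$ satisfies $(J,c)\in\Omega_K(\eta,\tau)$. This applies in particular when $\lambda r\leq\tau$. For $\eta=\kappa$, no condition on the leakage is needed.
\item Conversely, let $\eta>0$ and $\tau>0$. Every point of $\Omega_K(\eta,\tau)$ is a limit of pairs $(J,c)$ of Gaussian networks with $K$ even classes, even basis, $P$ of rank $r$, leakage less than $\eta$, and $\lambda r=\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion 2 is proved in Appendix~\ref{app}. For assertion 1, multiply \eqref{eq:normal} on the left by $Q_a$, where $a\in\{0,1\}$. We see that $Q_aX$ satisfies the normal equation for the target $Q_aF$, with the same $P$ and $\lambda'$. Let $(J_a,c_a)$ be its normalized objective and penalty. The columns of $F$ and $C$ are unit coordinate vectors, so
\[
\|Q_0F\|^2=n/K,\quad\|Q_1F\|^2=\kappa n,\quad\|Q_0C\|^2=r/K,\quad\|Q_1C\|^2=\kappa r .
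\]
As $Q_0$ and $Q_1$ are complementary orthogonal projections, $(J,c)=\frac1K(J_0,c_0)+\kappa(J_1,c_1)$.

Apply Lemma~\ref{le:ridge} with $D=Q_aC$. In both cases $\lambda'\|D\|^2=\lambda r_e\|Q_aF\|^2$. The columns of $CP$ sum to one, so $Q_0CP=Q_0F$, and hence $(J_0,c_0)\in\cD(1,\tau)$. The same identity gives
\[
\|Q_1CP\|^2=\|CP\|^2-\frac nK\leq\kappa n,\qquad
\ip{Q_1F}{Q_1CP}=\ip{F}{CP}-\frac nK\geq\Big(1-\frac\eta\kappa\Big)\kappa n .
\]
Hence $(J_1,c_1)\in\cD(1-\eta/\kappa,\tau)$. If $\eta=\kappa$, we may use $D=0$ in this last step, whatever the leakage is.
\end{proof}

The two summands in \eqref{eq:Omega} have different roles. The sum of the $K$ targets is constant, and the normalization protects it from noise. The remaining $K-1$ directions carry all the leakage. Both parts are fitted with the same features, yet assertion 2 shows that they can be prescribed independently. Thus every continuous inequality between $\epsilon$ and $\gamma/r$ that holds for all networks with given positive bound on the leakage and given $K$ and $\lambda r>0$ is a consequence of \eqref{eq:Omega}.

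\subsection{Error and Risk Bounds of nRBFN}

\subsubsection{General Case}

We now derive bounds in closed form.

\begin{lemma}\label{le:alg}
Let $b>0$, $(J,c)\in\cD(b,\tau)$ and $T=(1+\tau)/b^2$. Then $1-J\geq1/T$, and $y=\sqrt{1-J-c}$ is positive. Moreover,
\begin{equation}\label{eq:alg}
bc\leq\frac{1-b}{2}\,y^2+y\sqrt{\tau c},\qquad
\frac{c}{y^2}\leq\frac{\tau}{b^2}+\frac{1-b}{b},\qquad
\frac{J-c}{y^2}\leq\max\{T-1,(T-1)^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=1-J$ and $v=\sqrt{Jt-c}$, so that $y^2=t^2+v^2$. The Cauchy--Schwarz inequality applied to \eqref{eq:D} gives $b^2J^2\leq(1-b^2+\tau)Jt$. Hence $J\leq(T-1)t$, which means $t\geq1/T$. In particular $y>0$.

Next, multiply the second condition of \eqref{eq:D} by $t$:
\[
b(c+v^2)\leq\sqrt{1-b^2}\,vt+t\sqrt{\tau c}\leq\frac{1+b}{2}v^2+\frac{1-b}{2}t^2+y\sqrt{\tau c}.
\]
This is the first inequality of \eqref{eq:alg}. The second follows from it by $y\sqrt{\tau c}\leq bc/2+\tau y^2/(2b)$. Finally, $(J-c)/(t-c)$ is monotone in $c\in[0,Jt]$, and its values at the endpoints are $J/t$ and $(J/t)^2$. This gives the third.
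\end{proof}

\begin{theorem}\label{th:upper}
Consider any nRBFN with leakage at most $\eta<1$, and let $T=(1+\lambda r_e)/(1-\eta)^2$. Then $1-J\geq1/T$ and $\epsilon\leq\max\{T,\,1+(T-1)^2\}$. If $\lambda>0$, then
\begin{equation}\label{eq:upper}
\gamma\leq\frac{r_e}{(1-\eta)^2}+\frac{\eta}{(1-\eta)\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:C}, Lemma~\ref{le:ridge} applies with $D=C$, $b=1-\eta$ and $\tau=\lambda r_e$. Now use Lemma~\ref{le:alg} and \eqref{eq:coord}.
\end{proof}

For example, if one tenth of the edge weight joins different classes, then $\lambda=0.1/r_e$ guarantees $\epsilon<1.36$ and $\gamma<2.35\,r_e$, even if $P$ is singular.

The lower bound needs no assumption on the graph. Write $\pi_k=n_k/n$ and $K_*=1/\max_k\pi_k$, so that $K_*=K$ for even classes.

\begin{theorem}\label{th:lower}
For any nRBFN, any $\lambda\geq0$ and any $z>0$,
\begin{equation}\label{eq:lower}
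z\sqrt\gamma+\Big(\sum_k(\sqrt{\pi_k}-z)_+^2\Big)^{1/2}\geq\max\big\{\epsilon^{-1/2},\sqrt{1-J}\big\}.
\end{equation}
In particular, if the leakage is at most $\eta<1$, then
\begin{equation}\label{eq:lower2}
\epsilon\gamma\geq K_*,\qquad\gamma\geq\frac{K_*(1-\eta)^2}{1+\lambda r_e},
\end{equation}
and the first of these holds for any leakage. For even classes and each $m\in\{1,\dots,K\}$, some graph has $\gamma=m$ and $\epsilon=K/m$ at $\lambda=0$.
\end{theorem}

\begin{proof}
Let $\theta$ be the angle between $F$ and $Y$, and let $t=1-J$. By \eqref{eq:id}, $\cos\theta=t/\sqrt{t-c}\geq\sqrt t$. Also $c\leq Jt$ by Lemma~\ref{le:ridge} with $D=0$, so
\[
(\epsilon\cos^2\theta-1)(t-c)^2=(1-2c)t^2-(t-c)^2=c(2Jt-c)\geq0 .
\]
Thus $\cos\theta$ is at least the right side of \eqref{eq:lower}.

The rows of $F/\sqrt n$ are orthogonal, with lengths $\sqrt{\pi_k}$. Write $F/\sqrt n=F'+F''$, where $F'$ is obtained by shortening to length $z$ each row that is longer than $z$. Then $\|F'\|_2\leq z$ and $\|F''\|^2=\sum_k(\sqrt{\pi_k}-z)_+^2$. The standard inequality $\|XP\|_*\leq\|X\|\|P\|$ (see \cite{SRJ}) says that $\|Y\|_*\leq\sqrt\gamma\,\|Y\|$. Therefore
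\[
\|Y\|\cos\theta=\ip{F'}{Y}+\ip{F''}{Y}\leq\big(z\sqrt\gamma+\|F''\|\big)\|Y\|,
\]
which proves \eqref{eq:lower}. Taking $z=K_*^{-1/2}$ and using Theorem~\ref{th:upper} gives \eqref{eq:lower2}.

For the last assertion, take one basis vector per class and partition the classes into $m$ groups. Let $W_{ij}=1$ within a group and $W_{ij}=0$ otherwise. A group of $g$ classes gives a $g\times(gn/K)$ block of $P$ with all entries $1/g$. Its only nonzero singular value is $\sqrt{n/K}$. Thus $\|P\|^2=mn/K$ and $\|Y\|^2=(n/K)\|X\|^2$, so $\gamma=m$. Each group contributes $n/K$ to $\|Y\|^2$, so $\epsilon=K/m$.
\end{proof}

So a network can have risk below the number of classes only by fitting worse in the same proportion. For uneven classes with $\epsilon=1$, letting $z\to0$ in \eqref{eq:lower} gives $\gamma\geq(\sum_k\sqrt{\pi_k})^2$, whether or not the graph is ideal.

\subsubsection{Un-regularized Case}

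When $\lambda=0$, the risk cannot be bounded from above by the leakage and the basis size alone. To see this, take the points $0$ and $h$ of the real line in class 1 and a fixed point $d>h$ in class 2. Use all three as a Gaussian basis with $\sigma=1$. For large $d$, every between-class weight is as small as we wish. The matrix $P$ is invertible, so $Y=F$. The second row $x$ of $X$ defines a function $\sum_ix_i\phi(G_i,\cdot)$ that vanishes at $0$ and $h$ and is at least $1$ at $d$. Suppose that $x$ stayed bounded along a sequence $h\to0$. By Rolle's theorem, some limit $a\phi(0,\cdot)+a'\phi(d,\cdot)$ would have a double zero at $0$. The derivative forces $a'=0$ and then the value forces $a=0$, contradicting the value at $d$. Hence $\gamma\geq\|X\|^2/3\to\infty$.

Once the smallest singular value is allowed to appear, a two-sided bound holds at every noise level.

\begin{proposition}\label{pr:unreg}
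Let $\lambda=0$, and let $P$ have rank $r$ and leakage $\eta$. Then
\[
|\sqrt\gamma-\sqrt{r_e}|\leq\sqrt{2\eta}\,\|P\|\,\|P^\dag\|_2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:normal}, $\ip{Y}{CP}=\ip{F}{CP}=(1-\eta)n$. Both $\|Y\|$ and $\|CP\|$ are at most $\sqrt n$. Hence $V=Y/\|Y\|-CP/\sqrt n$ satisfies $\|V\|^2\leq2-2(1-\eta)=2\eta$. Since $PP^\dag=I$, we have $VP^\dag=X/\|Y\|-C/\sqrt n$. Multiply by $\|P\|$ and use the triangle inequality.
\end{proof}

At $\eta=0$ we get $\gamma=r_e$. This recovers the risk bounds in \eqref{eq:old1}, because each column of class $k$ then has squared norm between $1/r_k$ and $1$.

\subsubsection{Perturbation Case}

We return to the setting of \eqref{eq:xi}.

\begin{theorem}\label{th:pert}
Let $\lambda=0$ and $P=P_0+\Delta$, where $P_0$ is ideal and has rank $r$. If $\xi<1$, then
\begin{equation}\label{eq:pert}
\epsilon\leq\frac{1}{1-\xi^2},\qquad\gamma\leq\frac{\gamma_0(1+\delta)^2}{(1-\xi)^2}.
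\end{equation}
Neither $(1-\xi^2)^{-1}$ nor $(1-\xi)^{-2}$ can be replaced by a smaller continuous function of $\xi$.
\end{theorem}

\begin{proof}
Let $s=1/\|P_0^\dag\|_2$. The $r$th singular value of $P$ is at least $s(1-\xi)$, so $PP^\dag=I$. Let $\Pi=P^\dag P$. From $F=CP_0=CP-C\Delta$ we obtain
\[
X=C-C\Delta\Pi P^\dag,\qquad R=-C\Delta(I-\Pi).
\]
Define $\xi_1$ and $\xi_2$ by $\|C\Delta\Pi\|=\xi_1s\|C\|$ and $\|R\|=\xi_2s\|C\|$. Then $\xi_1^2+\xi_2^2\leq\xi^2$. Since $\|F\|=\|CP_0\|\geq s\|C\|$,
\[
\|Y\|^2=\|F\|^2-\|R\|^2\geq(1-\xi^2+\xi_1^2)\|F\|^2 .
\]
This proves the bound on $\epsilon=\|F\|^2/\|Y\|^2$. Further,
\[
1-\xi^2+\xi_1^2-(1-\xi+\xi_1)^2=2(1-\xi)(\xi-\xi_1)\geq0 .
\]
Consequently
\[
\|Y\|\geq(1-\xi+\xi_1)\|F\|,\qquad
\|X\|\leq\Big(1+\frac{\xi_1}{1-\xi}\Big)\|C\|=\frac{1-\xi+\xi_1}{1-\xi}\|C\| .
\]
The factor $1-\xi+\xi_1$ cancels in the ratio. Using $\|P\|\leq(1+\delta)\|P_0\|$ and $\gamma_0=\|C\|^2\|P_0\|^2/\|F\|^2$ gives the bound on $\gamma$.

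For optimality we use two examples with $r=K$ and $P_0=F$. First, let the classes be even and let $u\in(0,1)$ have a rational square. In a fraction $u^2$ of each class, replace the column by $\mb{1}/K$. Then $\Delta\Delta^T=u^2(n/K)Q_1$ and $\Delta P^T=0$. Thus $\xi=u$, $R=-\Delta$, and $\epsilon=1/(1-\kappa\xi^2)$.

Second, let $K\geq3$, $n_1=N$ and $n_2=\dots=n_K=1$. Let $Q$ be the orthogonal projection onto $\mb{1}^\perp$ in $\mathbb{R}^{K-1}$, and let $P$ be the block-diagonal matrix $\diag(\mb{1}_N^T,I-uQ)$. Then $\xi=u$, $Y=F$, and $\|X\|^2=2+(K-2)/(1-\xi)^2$. As $N\to\infty$, we have $\delta\to0$ and $\gamma/\gamma_0\to\|X\|^2/K$. Letting $K\to\infty$ in both examples finishes the proof.
\end{proof}

For every $\xi>0$ covered by \eqref{eq:old2}, both bounds in \eqref{eq:pert} are strictly smaller, even when $n_\rho=r_\rho=1$. The imbalance no longer enters the condition or the conclusion. The second example shows that the threshold $\xi<1$ cannot be raised. We also note that the derivation of \eqref{eq:old2} in \cite{HPW} applies first-order condition numbers to a finite perturbation. The proof above avoids that step.

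\subsection{Error and Risk Bounds of LRC}

Let $A\neq0$ be a data matrix with $A\mb{1}=0$, and let $\beta=-\min_{ij}(A^TA)_{ij}>0$. Let $\tilde A$ be $A$ with the extra row $\sqrt\beta\,\mb{1}^T$. LRC is problem \eqref{eq:prob} with $\tilde A$ in place of $P$, and $\epsilon$ and $\gamma$ are defined accordingly. Its graph is $W=\tilde A^T\tilde A$, which is nonnegative with all row sums equal to $\beta n$. Its leakage is $\eta=1-\ip{F}{FW}/(\beta n^2)$. For $\eta=\lambda=0$, Theorem 15 of \cite{HPW} gives $\gamma=\gamma_L$, where $\gamma_L\doteq1+\|A\|^2/(\beta n)$.

\begin{theorem}\label{th:lrc}
For LRC with leakage $\eta<1$ and $\lambda>0$, let $T=(1+\lambda(1-\eta)\gamma_L)/(1-\eta)^2$. Then
\[
\epsilon\leq\max\{T,\,1+(T-1)^2\},\qquad\gamma_L\leq\gamma\leq\frac{\gamma_L+\eta/\lambda}{1-\eta}.
\]
\end{theorem}

\begin{proof}
We have $\|\tilde A\|^2=\beta n\gamma_L$ and $\|\tilde A\|_2^2=\|W\|_2=\beta n$, which gives the lower bound. Let $D=F\tilde A^T/(\beta n)$. The columns of $D\tilde A=FW/(\beta n)$ are probability vectors, $\ip{F}{D\tilde A}=(1-\eta)n$, and $\|D\|^2=(1-\eta)/\beta$. Apply Lemmas~\ref{le:ridge} and~\ref{le:alg} with $b=1-\eta$ and $\tau=\lambda(1-\eta)\gamma_L$.
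\end{proof}

\subsection{Effect of $\ell_2$-norm Regularization}

How much regularization is needed to keep the ideal bound $\gamma\leq r$? For $0<\eta\leq\kappa$ and $\tau>0$, let $\Gamma_K(\eta,\tau)$ be the supremum of $\gamma/r$ over all nRBFNs with $K$ classes, leakage at most $\eta$, and $\lambda r=\tau$. By Theorem~\ref{th:main} and \eqref{eq:coord},
\begin{equation}\label{eq:Gamma}
\Gamma_K(\eta,\tau)=\frac1\tau\ \max_{(J,c)\in\Omega_K(\eta,\tau)}\ \frac{c}{1-J-c},
\end{equation}
and the supremum over Gaussian networks is the same. The denominator is positive on $\Omega_K(\eta,\tau)$. Indeed $c\leq J-J^2$ there by convexity, and $J<1$ by Lemma~\ref{le:alg} applied to $\cD(1,\tau)$.

\begin{corollary}\label{co:transition}
Fix $K\geq2$.
\begin{enumerate}
\item If $\eta,\tau\to0$ and $\eta/\tau\to\nu\in[0,\infty]$, then
\begin{equation}\label{eq:curve}
\Gamma_K(\eta,\tau)\to\frac1K+\frac14\big(\sqrt\kappa+\sqrt{\kappa+2\nu}\big)^2 .
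\end{equation}
\item If $\eta\in(0,\kappa]$ is fixed and $\tau\to0$, then
\[
\tau\,\Gamma_K(\eta,\tau)\to\frac12\Big((1-\eta)^2+\frac{\eta^2}{K-1}\Big)^{-1/2}-\frac12 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
1) Since $\Gamma_K$ is nondecreasing in $\eta$, it suffices to treat finite $\nu$. Suppose that $\tau\to0$ and $(1-b^2)/\tau\to\mu<\infty$. Let $x_*=(1+\sqrt{1+\mu})/2$, the positive root of $x^2-x=\mu/4$. We claim that the maximum of $c/\tau$ on $\cD(b,\tau)$ tends to $x_*^2$.

By \eqref{eq:alg}, $b\,c/\tau\leq(1-b)/(2\tau)+\sqrt{c/\tau}$, so the upper limit is at most $x_*^2$. Conversely, fix $0<x<x_*$, let $c=\tau x^2$, and let $J$ be the smaller root of $J-J^2=c+\tau\mu/4$. After division by $\tau$, the two sides of the second condition in \eqref{eq:D} tend to $x^2+\mu/4$ and $\mu/2+x$. The former is strictly smaller, so eventually $(J,c)\in\cD(b,\tau)$. This proves the claim.

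The two summands of \eqref{eq:Omega} have $\mu=0$ and $\mu=2\nu/\kappa$. By Lemma~\ref{le:alg}, $1-J-c\to1$ uniformly on $\Omega_K(\eta,\tau)$. Now \eqref{eq:curve} follows from \eqref{eq:Gamma}.

2) As $\tau\downarrow0$, the compact sets $\Omega_K(\eta,\tau)$ decrease to $\Omega_K(\eta,0)$. We have $\cD(1,0)=\{0\}$. For $b=1-\eta/\kappa$, the set $\cD(b,0)$ is given by $0\leq c\leq J-J^2/(1-b^2)$. With $a=\kappa(1-b^2)$, the upper boundary of $\Omega_K(\eta,0)$ is therefore $J=a(1-h)$, $c=ah(1-h)$, $0\leq h\leq1$. On it,
\[
\frac{c}{1-J-c}=\frac{ah(1-h)}{1-a+ah^2}.
\]
This is at most $u$ if and only if $a(1+u)h^2-ah+u(1-a)\geq0$. For the positive $u$ with $(2u+1)^2=1/(1-a)$, this quadratic has a double root at $h=1/(2+2u)\in(0,1)$. So this $u$ is the maximum. Finally, $1-a=(1-\eta)^2+\eta^2/(K-1)$.
\end{proof}

The limit in \eqref{eq:curve} equals $1$ only for $\nu=0$, and it is finite only for finite $\nu$. Thus the threshold for the regularization weight is $\lambda\asymp\eta/r$. Far above it the ideal bound survives, and far below it the worst-case risk is much larger than $r$. For two classes, the transition curve is $\frac12+\frac18(1+\sqrt{1+4\nu})^2$. Assertion 2 shows that the growth like $1/\lambda$ in \eqref{eq:upper} does occur, and gives its exact coefficient.

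\section{Effect of Basis Selection}\label{sec:basis}

The bound $\gamma\leq r$ suggests that the risk may keep growing with the basis. Our upper bounds involve only $r_e$, and for two common choices of basis this quantity saturates.

\begin{proposition}\label{pr:cover}
Consider a Gaussian network whose training set can be partitioned into $N$ cells of diameter at most $\sigma$. If the basis is the whole training set, then $r_e\leq\sqrt{\mathrm e}\,N$. If it consists of $r$ independent uniform draws from the training set, then $\E\,r_e\leq2\sqrt{\mathrm e}\,N$ for every $r$.
\end{proposition}

\begin{proof}
Suppose that the cell of $A_j$ contains $m$ basis vectors. The $j$th column of $W$ has entries at most $1$ and sum at least $m/\sqrt{\mathrm e}$. Hence the $j$th column of $P$ satisfies
\[
\|P_j\|^2\leq\max_iP_{ij}\leq\min\{1,\sqrt{\mathrm e}/m\}\leq2\sqrt{\mathrm e}/(m+1).
\]
For the full basis, $r_e=\sum_j\|P_j\|^2$, and each cell contributes at most $\sqrt{\mathrm e}$. For the random basis, consider a cell that holds a fraction $\pi$ of the samples. Then $m$ is binomial, and
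\[
\E\frac1{m+1}=\frac{1-(1-\pi)^{r+1}}{(r+1)\pi}.
\]
The cell therefore contributes at most $r\pi\cdot2\sqrt{\mathrm e}/((r+1)\pi)\leq2\sqrt{\mathrm e}$ to $\E\,r_e$.
\end{proof}

For the full basis, \eqref{eq:upper} becomes $\gamma\leq\sqrt{\mathrm e}\,N/(1-\eta)^2+\eta/((1-\eta)\lambda)$. The sample size does not appear, whereas the upper bound in \eqref{eq:old1} equals $n$.

\section{Related Work}\label{sec:related}

The model, the quantities $\epsilon$ and $\gamma$, and the observation that $X=C$ on an ideal graph are all due to \cite{HPW}, which is the closest work. Three other lines of work are relevant.

1. Regularization. Testing the normal equation against a reference solution, as in Lemma~\ref{le:ridge}, is a standard device in Tikhonov regularization \cite{EHN}. The classical estimate $\|X\|\leq\|C\|+\|F-CP\|/(2\sqrt{\lambda'})$ already yields a risk of order $r+\eta/\lambda$ when $\eta$ and $\lambda r$ are small. In the regime of \eqref{eq:curve} it gives $(1+\sqrt{\nu/2})^2$. This exceeds $1$ by order $\sqrt\nu$, while the true value is $1+\nu+O(\nu^2)$. It also leaves open what normalized kernel features can attain. The L-curve \cite{Han} plots residual against solution norm for one problem as $\lambda$ varies, whereas Theorem~\ref{th:main} lets the problem vary. Worst-case reconstruction errors are discussed in \cite{BIJMN}, and prediction errors under random design in \cite{HKZ,MR}. Finite perturbation bounds for least squares go back to Wedin \cite{Wed}. The formulas for $X$ and $R$ in the proof of Theorem~\ref{th:pert} belong to that theory. The optimal constant for $\gamma$ comes from estimating the two jointly.

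2. Graph cuts and classification. Ando and Zhang \cite{AZ} bound the error of Laplacian-regularized transductive learning through a graph cut. HaoChen et al.\ \cite{HWGM,HWKM} use the between-class edge weight, under spectral or conductance assumptions, to show that a good linear classifier exists on the leading eigenvectors of a graph. Leakage is a quantity of the same kind. These works study other estimators and do not address the spectral risk.

3. Complexity measures. The factorization inequality for the nuclear norm used in Theorem~\ref{th:lower} is familiar from matrix factorization \cite{SRJ}. The cell argument and the binomial identity in Proposition~\ref{pr:cover} are borrowed from the analysis of partitioning and kernel regression estimates \cite{GKKW}.

\section{Future Work}\label{sec:future}

Several questions remain. (1) The networks of Appendix~\ref{app} have $r\to\infty$ with $\lambda r$ fixed. For one fixed $r$, all our bounds hold, but we have not determined the exact region. (2) These networks live in dimension $r$, and their width is not tied to the data. The region may shrink in a fixed dimension, or under the rule of \cite{HPW} that sets $\sigma$ to a mean distance. (3) For a very wide kernel the leakage is near chance level, and $C$ is a poor reference. Lemma~\ref{le:ridge} accepts any reference, and it would be useful to find a good one for this case. (4) Like those of \cite{HPW}, our results concern quantities computed on the training set. We have not studied the test error.

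\appendix

\section{Gaussian Networks Fill the Region}\label{app}

We prove assertion 2 of Theorem~\ref{th:main}.

It is convenient to allow weighted samples. A \emph{weighted network} is a finitely supported random pair $(f,p)$, where $f\in\{e_1,\dots,e_K\}$ is the label and $p\in\mathbb{R}^r$ is a probability vector, together with labels for the $r$ basis vectors. With $q=\E\|p\|^2$, its weight matrix minimizes $\E\|f-Xp\|^2+\lambda q\|X\|^2$. Thus
\begin{equation}\label{eq:weighted}
\E[(f-Xp)p^T]=\lambda qX,\qquad J=\E\ip{f-Xp}{f},\qquad c=\lambda q\|X\|^2 ,
\end{equation}
and the leakage is $1-\E\ip{f}{Cp}$. Uniform weights give back \eqref{eq:prob}. We need a way to recognize an approximate solution.

\begin{lemma}\label{le:stab}
Let $\lambda>0$. For any matrix $\hat X$ and any finitely supported random vector $\hat R$,
\[
\E\|(X-\hat X)p\|^2+\lambda q\|X-\hat X\|^2\leq\E\|f-\hat Xp-\hat R\|^2+\frac{\|\E[\hat Rp^T]-\lambda q\hat X\|^2}{\lambda q}.
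\]
\end{lemma}

\begin{proof}
Put $V=X-\hat X$, $\zeta=f-\hat Xp-\hat R$ and $\Xi=\E[\hat Rp^T]-\lambda q\hat X$. The first equation of \eqref{eq:weighted} becomes $V\E[pp^T]+\lambda qV=\E[\zeta p^T]+\Xi$. Taking the inner product with $V$ gives $\E\|Vp\|^2+\lambda q\|V\|^2=\E\ip{\zeta}{Vp}+\ip{\Xi}{V}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, assertion 2]
\emph{Step 1: reduction to strict points.} Call a point of $\cD(b,\tau)$ strict if all inequalities in \eqref{eq:D} are strict. Since $\tau>0$, the point $(J,(J-J^2)/2)$ is strict for small $J>0$. By concavity, the open segment from it to any point of $\cD(b,\tau)$ consists of strict points. So strict points are dense, and it suffices to approximate
\[
\tfrac1K(J_0,c_0)+\kappa(J_1,c_1),
\]
where $(J_0,c_0)$ is strict in $\cD(1,\tau)$ and $(J_1,c_1)$ is strict in $\cD(1-\eta/\kappa,\tau)$. Choose $\eta'\in(0,\eta)$ so close to $\eta$ that $(J_1,c_1)$ is also strict in $\cD(b,\tau)$, where from now on $b=1-\eta'/\kappa\in(0,1)$.

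Let $v_a=\sqrt{J_a-J_a^2-c_a}$. The function $g\mapsto bJ_1-gv_1\sqrt{1-b^2}$ is positive at $g=0$ and less than $\sqrt{\tau c_1}$ at $g=1$. Hence there is $g\in[0,1]$ such that
\begin{equation}\label{eq:d}
d_0\doteq J_0,\qquad d_1\doteq bJ_1-gv_1\sqrt{1-b^2}\qquad\text{satisfy}\qquad d_a^2<\tau c_a\quad(a=0,1).
\end{equation}

\emph{Step 2: the prescribed residual.} Let $f$ be uniform on $\{e_1,\dots,e_K\}$. Let $z=f$ with probability $1-\eta'$, and otherwise let $z$ be uniform on the other $K-1$ coordinate vectors. Let $\omega$ be an independent uniform sign. Then
\[
K\E[ff^T]=K\E[zz^T]=I,\qquad K\E[fz^T]=Q_0+bQ_1 .
\]
Define random vectors in $\mathbb{R}^K$ by
\[
N_0=\omega Q_0f,\qquad N_1=\frac{g\,Q_1(z-bf)}{\sqrt{1-b^2}}+\sqrt{1-g^2}\,\omega Q_1f,\qquad
R=\sum_{a=0}^1(J_aQ_af-v_aN_a).
\]
Direct computation gives $K\E[N_aN_a^T]=Q_a$ and $K\E[N_1z^T]=g\sqrt{1-b^2}\,Q_1$, while $\E[N_af^T]$, $\E[N_0N_1^T]$ and $\E[N_0z^T]$ vanish. With $H\doteq\tau^{-1}\sum_ad_aQ_a$, it follows that
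\begin{equation}\label{eq:mom}
K\E[Rf^T]=\sum_aJ_aQ_a,\qquad K\E[RR^T]=\sum_a(J_a-c_a)Q_a,\qquad K\E[Rz^T]=\tau H .
\end{equation}
Let $U=f-R-Hz$. By \eqref{eq:mom},
\[
M\doteq\E[RU^T]=\frac1K\sum_a\Big(c_a-\frac{d_a^2}{\tau}\Big)Q_a ,
\]
which is positive definite by \eqref{eq:d}. The random vector $B=M^{-1/2}U$ therefore satisfies
\begin{equation}\label{eq:B}
f-R=Hz+M^{1/2}B,\qquad\E[RB^T]=M^{1/2}.
\end{equation}
Its coordinates are the signed features that we have to simulate. They take finitely many values, so they are bounded in absolute value by some $L>0$.

\emph{Step 3: a weighted network.} Let $m$ be a large integer, and set
\[
r=K(m+2),\qquad\lambda=\tau/r,\qquad h=\sqrt{\lambda/2}.
\]
All limits below are for $m\to\infty$, with the objects of Step 2 fixed. We assume $h<1$ and $2KLh<1$. Divide the basis into blocks named $1,\dots,m,+,-$. Each block has $K$ vectors, and its $k$th vector has label $k$. There are two kinds of samples.
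\begin{itemize}
\item With probability $1-h$, the sample is \emph{ordinary}. Draw $(f,z,\omega)$ as in Step 2, and independently a uniform $s\in\{1,\dots,m\}$. The column $p$ equals $(1-2KLh)z$ on block $s$, equals $h(L\mb{1}\pm B)$ on block $\pm$, and is zero elsewhere.
\item With probability $h$, the sample is \emph{ambiguous}. Its label is uniform. The column $p$ equals $\mb{1}/(2K)$ on each of the blocks $+$ and $-$, and is zero elsewhere.
\end{itemize}
In both cases $p$ is a probability vector. The classes and the basis are even. We have $q\to1$, and the leakage tends to $\eta'<\eta$.

\emph{Step 4: its solution.} Let $\hat X$ equal $H$ on each of the blocks $1,\dots,m$, and $\pm M^{1/2}/(2h)$ on block $\pm$. Since $\lambda=2h^2$ and $\lambda m\to\tau/K$,
\begin{equation}\label{eq:pen}
\lambda\|\hat X\|^2=\lambda m\|H\|^2+\tr M\ \to\ \frac1K\sum_ac_a\tr Q_a=\frac{c_0}K+\kappa c_1 .
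\end{equation}
Let $\bar R$ be the mean of $R$ in Step 2. Put $\hat R=R$ on ordinary samples, and $\hat R=-2KL(1-h)\bar R$ on ambiguous samples. We show that both terms on the right side of Lemma~\ref{le:stab} tend to zero.

On ordinary samples, \eqref{eq:B} gives $f-\hat Xp-\hat R=2KLh\,Hz$. On ambiguous samples $\hat Xp=0$, so this vector is bounded. Hence $\E\|f-\hat Xp-\hat R\|^2=O(h)$.

By \eqref{eq:mom}, each of the blocks $1,\dots,m$ of $\E[\hat Rp^T]$ equals
\[
(1-h)(1-2KLh)\frac{\tau H}{Km}=(1+o(1))\lambda H .
\]
By \eqref{eq:B}, its block $\pm$ equals
\[
(1-h)h\big(L\bar R\mb{1}^T\pm M^{1/2}\big)-h(1-h)L\bar R\mb{1}^T=(1-h)\lambda\cdot\frac{\pm M^{1/2}}{2h}.
\]
Here the ambiguous samples cancel the shift $L\mb{1}$ that made the features nonnegative. So every block of $\E[\hat Rp^T]$ is the corresponding block of $\lambda q\hat X$ times a scalar, and these scalars tend to $1$ uniformly. The second term in Lemma~\ref{le:stab} is therefore $o(1)\lambda\|\hat X\|^2$, which tends to zero by \eqref{eq:pen}.

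The lemma now gives $\lambda\|X-\hat X\|^2\to0$ and $\E\|f-Xp-\hat R\|^2\to0$. By \eqref{eq:weighted}, \eqref{eq:pen} and \eqref{eq:mom},
\[
c\to\frac{c_0}K+\kappa c_1,\qquad J\to\tr\E[Rf^T]=\frac{J_0}K+\kappa J_1 .
\]

\emph{Step 5: a Gaussian realization.} Fix a large $m$, so that the leakage is less than $\eta$. Since $\lambda>0$ and $q\geq1/r$, the quantities $J$, $c$ and the leakage are continuous in the sample weights and the columns. After an arbitrarily small change, we may therefore assume that all columns are strictly positive and all weights are rational, with total weight $1/K$ in each class.

Take $G_i=e_i\in\mathbb{R}^r$ and $\sigma=1$. For $x\in\mathbb{R}^r$,
\[
\phi(G_i,x)=\exp\{-(1+\|x\|^2)/2\}\exp\{x_i\}.
\]
So the point $x=(\log p_1,\dots,\log p_r)$ has normalized column exactly $p$. Form a training set by repeating these points, with their labels, in proportion to their weights. Add one copy of each $G_i$ with its label, so that the basis is part of the training set. The classes remain even. The matrix $W$ contains the nonsingular submatrix $(1-\mathrm e^{-1})I+\mathrm e^{-1}\mb{1}\mb{1}^T$, so $P$ has rank $r$. As the number of repetitions grows, the weight of the $r$ added samples tends to zero. By continuity, $(J,c)$ and the leakage tend to those of the weighted network. If distinct samples are wanted, the repeated ones can be moved slightly.
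\end{proof}

\end{document}
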